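# Lower bounds for gradient descent via directional Gaussian smoothing under periodic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case limiting error of gradient descent with the directional Gaussian smoothing (DGS) gradient. The objective is $L$-smooth and strongly convex, with condition number above one and dimension at least four. The noise has a known period and bounded slope. The directions, the smoothing radius and the step size (at most $1/L$) stay fixed during a run. Apart from a quadrature term, Tran, Du and Zhang bounded the error by a multiple of the wavelength that grows like $\sqrt{\log\Gamma}$, where $\Gamma$ is the normalized noise strength. For exact Gaussian integrals we show that this growth is unavoidable, and we find its leading constant in high dimension. With the Gauss–Hermite rule that the algorithm uses, the logarithmic law fails. For every fixed number $M\ge4$ of nodes and the best smoothing radius, the error grows like $\Gamma^{(p-1)/(2p-1)+o(1)}$, where $p=\lfloor M/2\rfloor$. With two or three nodes it stays bounded. With $M\ge\Gamma^{2/3}$ nodes it has order $\sqrt{\log\Gamma}+\Gamma/M$. The exponent for fixed $M$ comes from the linear independence of the positive Hermite zeros and Schmidt's theorem on simultaneous approximation.

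## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\phi(x),$$

where $\phi$ is $\tau$-strongly convex with $L$-Lipschitz gradient, and only $F=\phi+\epsilon$ can be evaluated. Along each coordinate the noise $\epsilon$ has period $1/\alpha$ and slope at most $\gamma$. The DGS method [19] smooths $F$ along each coordinate with a Gaussian of radius $\sigma$. It computes the smoothed derivatives with an $M$-point Gauss–Hermite (GH) rule and uses them in place of the gradient.

Write $\kappa=L/\tau>1$, and set

$$U=\frac{(\kappa-1)\sqrt d}{\alpha},\qquad \Gamma=\frac{\gamma\alpha}{L-\tau}. \tag{1.1}$$

For $\kappa\ge2$ and large $\Gamma$, Tran, Du and Zhang [17] bound the radius of the neighborhood of convergence by $O(U\sqrt{\log\Gamma})$ plus a quadrature term. They regard the latter as easy to control with a few nodes. Their main conclusion is that the accuracy is governed by the wavelength of the noise and depends only weakly on its magnitude.

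This paper asks how far that result can be improved. For $d\ge4$ and a fixed step size of at most $1/L$, we prove that the best radius guaranteed by any fixed $\sigma$ lies between $c_dU\Phi_M(\Gamma)$ and $U\Phi_M(\Gamma)$. Here $c_d=(d-1)(d-2)/d^2$, and as $\Gamma\to\infty$ the function $\Phi_M$ behaves as follows.

| Number of nodes | $\Phi_M(\Gamma)$ |
|---|---|
| $M=2,3$ | $1/8$ |
| fixed $M\ge4$, with $p=\lfloor M/2\rfloor$ | $\Gamma^{\frac{p-1}{2p-1}+o(1)}$ |
| $\Gamma^{2/3}\le M<\infty$ | $\asymp\sqrt{\log\Gamma}+\Gamma/M$ |
| exact integrals | $(1+o(1))\sqrt{\log\Gamma}\,/\,(2\pi^{3/2})$ |

The last row shows that every factor in $U\sqrt{\log\Gamma}$ is needed for the idealized method. The second row shows that the quadrature term cannot be neglected. Its exponents $1/3,\,2/5,\,3/7,\dots$ increase with $p$, so for strong noise a rule of higher order gives a worse guarantee. They tend to $1/2$, the exponent that finite differences achieve without using periodicity. The power law is not caused by rough noise: an explicit sum of $p$ sines per coordinate forces an exponent of at least $1/5$ for all $\sigma$ at once.

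**Literature review.** Gaussian smoothing for derivative-free optimization was analyzed in [10], and descent on the smoothed objective was studied further in [15]. The directional version was introduced in [19]. The closest work to ours is [17], whose algorithm and periodic noise model we keep. We know of no earlier lower bound for that algorithm in that model.

For noise that is only bounded, the balance between truncation and noise errors gives an accuracy proportional to the square root of the noise level [1, 2, 8]. Limits on the bounded noise that any efficient algorithm can tolerate appear in [11, 12], and deterministic gradient estimators based on spherical designs in [5]. The function $\frac12\sum_i\max(x_i,0)^2$ is used in [3] to exhibit a gradient bias of order $L\sigma\sqrt d$. Our convex example is this function composed with a projection. The projection places the bias in a direction of curvature $\tau$, which produces the factor $\kappa-1$.

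GH quadrature is known to be inefficient compared with the trapezoidal rule [18], and its worst-case rate for integrands with one derivative is $M^{-1/2}$ [6]. Those results do not settle our question, because the user can tune $\sigma$ to make the errors at different nodes cancel. Measuring this cancellation is our main task. We rely on Schur's irreducibility theorem [14], on local Galois arguments in the style of Schur and Coleman [4, 14], and on Schmidt's theorem [13].

**Paper organization.** Section 2 fixes the setting. Section 3 estimates how much periodic noise survives in the DGS gradient. Section 4 contains the main results. Section 5 works through the four-node rule, and Section 6 discusses what remains open.

## 2. The DGS algorithm

We take the smoothing directions to be the coordinate vectors $e_1,\dots,e_d$, which can always be arranged by an orthogonal change of variables. We write $\mathbf 1=(1,\dots,1)$, and $\langle y\rangle$ for the distance from $y\in\mathbb R$ to the nearest integer.

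**Assumption 2.1 (Objective).** The function $\phi$ is $\tau$-strongly convex and has an $L$-Lipschitz gradient, where $0<\tau<L$. Its minimizer is $x^*$.

**Assumption 2.2 (Periodic noise).** Every cross section $y\mapsto\epsilon(x+ye_i)$ is continuously differentiable and $1/\alpha$-periodic, with derivative bounded by $\gamma$ in absolute value.

### 2.1. The DGS gradient and its Gauss–Hermite estimator

Let $H_M$ be the monic Hermite polynomials for the standard normal density $g$. They satisfy

$$H_{M+1}=xH_M-MH_{M-1},\qquad H_M'=MH_{M-1}. \tag{2.1}$$

For $2\le M<\infty$, let $Z_M$ be the random variable that equals each zero $z$ of $H_M$ with probability

$$w(z)=M!/H_M'(z)^2. \tag{2.2}$$

Let $Z_\infty$ be standard normal. The DGS gradient has components

$$\nabla^M_\sigma[F](x)_i=\frac1\sigma\,\mathbb E\big[Z_M\,F(x+\sigma Z_Me_i)\big].$$

For $M=\infty$ this is the exact DGS gradient. For finite $M$ it is the GH estimator of [17].

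The variable $Z_M$ is symmetric and shares its moments of order at most $2M-1$ with $Z_\infty$ [16]. Applying this to $x^{2M}-H_M^2$ gives $\mathbb EZ_M^{2M}\le(2M-1)!!$. In particular $\mathbb EZ_M^2=1$ and $\mathbb EZ_M^4\le3$, so

$$b_M:=\tfrac14\mathbb E|Z_M|^3\in[\tfrac14,\tfrac12],\qquad b_\infty=1/\sqrt{2\pi}.$$

For finite $M$, denote the positive zeros by $z_1<\dots<z_p$, where $p=\lfloor M/2\rfloor$, and put $a_m=w(z_m)z_m$. Note that $z_p\ge1$.

### 2.2. The descent scheme and its radius of convergence

Fix $\sigma>0$ and $0<\lambda\le1/L$. This includes the step $1/(16L)$ used in [17]. The iteration is

$$x_{t+1}=x_t-\lambda\nabla^M_\sigma[F](x_t). \tag{2.3}$$

Its worst-case radius of convergence is

$$R_M(\sigma)=\sup\ \limsup_{t\to\infty}\|x_t-x^*\|,$$

where the supremum runs over all $x_0$ and all $\phi,\epsilon$ satisfying Assumptions 2.1 and 2.2.

## 3. Bounds on the DGS gradient of periodic noise

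Let $r=\alpha\sigma$ be the smoothing radius measured in wavelengths. Define

$$N_M(r)=\sup\Big\{\frac1r\mathbb E[Z_M\,\eta(rZ_M)]:\ \eta\text{ is 1-periodic and 1-Lipschitz}\Big\}.$$

By scaling, each component of $\nabla_\sigma^M[\epsilon]$ is at most $\gamma N_M(r)$ in absolute value. Only the odd part of $\eta$ contributes, so we may take $\eta$ odd. Then $|\eta(y)|\le|y|$, and hence $N_M\le1$.

Testing with sines gives, for every integer $j$,

$$|S_j(r)|\le2\pi|j|\,r\,N_M(r),\qquad S_j(r):=\mathbb E[Z_M\sin(2\pi jrZ_M)]. \tag{3.1}$$

For finite $M$, testing with the triangle wave that equals $y$ on $[-\frac14,\frac14]$ gives

$$N_M(r)=1\qquad\text{for }r\le1/(4z_p). \tag{3.2}$$

### 3.1. Exact integration

The upper bound below is, up to its constant, the estimate of [17].

**Proposition 3.1.** We have $N_\infty(r)\ge e^{-2\pi^2r^2}$ for $r>0$, and $N_\infty(r)\le3e^{-2\pi^2r^2}$ for $r\ge1$.

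*Proof.* The lower bound is (3.1) with $j=1$. Integration by parts gives $r^{-1}\mathbb E[Z_\infty\eta(rZ_\infty)]=\mathbb E\,\eta'(rZ_\infty)$. Modulo 1, the variable $rZ_\infty$ has density

$$1+2\sum_{j\ge1}e^{-2\pi^2j^2r^2}\cos 2\pi jy.$$

The upper bound follows because $\eta'$ has mean zero and $|\eta'|\le1$. ∎

### 3.2. A fixed number of nodes

In this subsection $4\le M<\infty$, and the positive constants $c,C$ may depend on $M$. A finite rule removes periodic noise only through coincidences among its nodes modulo the period. The next lemma restricts such coincidences.

**Lemma 3.2.** The numbers $z_1,\dots,z_p$ are linearly independent over $\mathbb K=\mathbb Q(z_1^2,\dots,z_p^2)$. Consequently, each of the families $(z_m)$ and $(a_m)$ is linearly independent over $\mathbb Q$.

*Proof.* The second claim follows from the first, since $w(z_m)$ is a nonzero element of $\mathbb K$ by (2.2).

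Let $P=H_M$ for even $M$, and $P=H_M/x$ for odd $M$. Schur proved that $P$ is irreducible over $\mathbb Q$ for $M\ge3$ [14]. Its Galois group $G$ therefore permutes the $p$ pairs $\{\pm z_m\}$ transitively.

The subgroup $G_0$ fixing $\mathbb K$ multiplies each $z_m$ by a character $\chi_m:G_0\to\{\pm1\}$. Call $i$ and $j$ equivalent if $\chi_i=\chi_j$, that is, if $z_iz_j\in\mathbb K$. This relation is $G$-invariant, so all classes have the same size $k$. The integer $k$ divides $p$, and it divides the number of $z_m$ negated by any element of $G_0$. It suffices to prove $k=1$, because eigenvectors of $G_0$ with distinct characters are independent over $\mathbb K$.

*Step 1: local factorization.* Let $\ell$ be an odd prime with $M/3<\ell\le M$. The non-leading coefficients of $H_\ell$ are $\pm\binom{\ell}{2j}(2j-1)!!$ with $0<2j<\ell$, so $H_\ell\equiv x^\ell\pmod\ell$. The recurrence (2.1) then gives

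$$H_M\equiv x^{M-s}H_s\pmod\ell,\qquad s=M\bmod\ell.$$

The polynomial $H_s$ has no repeated root modulo $\ell$. Indeed, by (2.1) such a root would be a root of $H_{s-1},H_{s-2},\dots,H_0=1$. Also, $|P(0)|$ is the product of the odd numbers up to $M$, so $\ell$ divides it exactly once.

By Hensel's lemma, $P=P_1P_2$ over $\mathbb Z_\ell$. Here $P_1$ is an Eisenstein polynomial whose roots are the roots of $P$ with positive valuation, and $P_2$ is separable modulo $\ell$. Counting the multiplicity of $0$ modulo $\ell$ gives

$$\deg P_1=\begin{cases}\ell+1,&\ell>M/2,\ M\text{ even},\\ \ell-1,&\ell>M/2,\ M\text{ odd},\\ 2\ell,&\ell\le M/2.\end{cases}$$

*Step 2: if $\ell>M/2$, then $k$ divides $\frac12\deg P_1$.* Over the maximal unramified extension of $\mathbb Q_\ell$, the factor $P_2$ splits and $P_1$ remains Eisenstein. Since $\ell\nmid\deg P_1$, a root $z$ of $P_1$ generates a totally and tamely ramified extension. Over this base such an extension is cyclic.

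The number $-z$ is also a root of $P_1$. The automorphism $z\mapsto-z$ negates every root of $P_1$, because the group is abelian and transitive on those roots. It fixes the roots of $P_2$. It thus restricts to an element of $G_0$ that negates exactly $\frac12\deg P_1$ of the $z_m$.

*Step 3: if $\ell\le M/2$, then $k\in\{1,p\}$.* Now $P$ has an irreducible factor of degree $2\ell$ over $\mathbb Q_\ell$, so $G$ has an element of order $\ell$. This element moves some pair, since $G_0$ is a 2-group.

If $1<k<p$, then both $k$ and $p/k$ are at most $p/2<\ell$. The element would fix every class, and then every member of every class. This is a contradiction.

*Step 4: choice of primes.* Let $M\ge8$ with $M\ne9,21$. Bertrand's postulate gives a prime with $p<\ell<2p-2$, so $k<p$ by Step 2.

There is also an odd prime in $(M/3,M/2]$. For $M\le92$, one of $3,5,7,11,13,19,23,31$ works. For larger $M$, use Nagura's theorem that $(n,6n/5)$ contains a prime whenever $n\ge25$ [9]. Step 3 now gives $k=1$.

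The remaining cases are as follows.

- For $M=5,7,9,21$, Step 2 with $\ell=M-2$ shows that $k$ divides $p-1$. Hence $k=1$.
- For $M=4$, we have $z_1z_2=\sqrt3\notin\mathbb Q(\sqrt6)=\mathbb K$.
- For $M=6$, we have $H_6\equiv(x-6)(x+6)(x^4-5x^2+8)\pmod{13}$. The quartic is irreducible, since $5^2-4\cdot8$ and $8$ are both nonsquares modulo 13. The square of a Frobenius element therefore lies in $G_0$ and negates exactly two of the three $z_m$. Hence $k=1$. ∎

We can now express $N_M$ through the quantity

$$\delta(r)=\max_{m\le p}\ \operatorname{dist}\big(rz_m,\tfrac12\mathbb Z\big).$$

**Proposition 3.3.** For every $r>0$,

$$c\,\frac{\delta(r)}r\le N_M(r)\le\frac{\delta(r)}r, \tag{3.3}$$

$$\max_{1\le j\le p}|S_j(r)|\ge c\,\delta(r)^{2p-1}. \tag{3.4}$$

*Proof.* Write $\delta=\delta(r)$. For odd $\eta$,

$$\mathbb E[Z_M\eta(rZ_M)]=2\sum_ma_m\eta(rz_m).$$

An odd 1-periodic function vanishes on $\frac12\mathbb Z$, and $2\sum a_m=\mathbb E|Z_M|\le1$. This proves the upper bound in (3.3).

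For the lower bounds, assume $\delta>0$. Put $\theta_m=\langle rz_m\rangle\in[0,\frac12]$, and choose signs with $rz_m\equiv\varsigma_m\theta_m\pmod 1$. Some $\theta_{m_0}$ lies in $[\delta,\frac12-\delta]$. By the pigeonhole principle there are intervals

$$(u_1,u_2)\subset[0,\theta_{m_0}],\qquad (u_3,u_4)\subset[\theta_{m_0},\tfrac12],$$

each of length at least $\delta/p$, that contain no $\theta_m$. The set $I=\{m:\theta_m\in[u_2,u_3]\}$ is nonempty. There are finitely many signed sums of the $a_m$ over nonempty index sets, and none vanishes by Lemma 3.2. Therefore

$$\Big|\sum_{m\in I}\varsigma_ma_m\Big|\ge c. \tag{3.5}$$

Let $\eta$ equal $\delta/p$ on $[u_2,u_3]$, vanish on $[0,u_1]\cup[u_4,\frac12]$, and be linear in between. Extend it to an odd 1-periodic function. Testing with $\pm\eta$ and using (3.5) completes the proof of (3.3).

For (3.4), take a smooth cutoff $\chi$ on $[0,\frac12]$ that equals 1 on $[u_2,u_3]$ and vanishes at distance more than $\delta/(2p)$ from that interval. We may assume $|\chi^{(i)}|\le C\delta^{-i}$ for $i<p$. Define $f$ on $[-1,1]$ by

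$$f(\cos2\pi\theta)=\chi(\theta)/\sin2\pi\theta,\qquad f(\pm1)=0.$$

On the support of $\chi$ we have $\sin2\pi\theta\ge2\delta/p$. The chain rule gives $|f^{(i)}|\le C\delta^{-1-2i}$ for $i<p$.

Let $\tilde f$ be the Lagrange interpolant of $f$ at the distinct values among the $\cos2\pi\theta_m$. It has degree less than $p$. By Newton's divided-difference formula, its coefficients are at most $C\delta^{1-2p}$ in absolute value. Thus

$$T(\theta):=\sin(2\pi\theta)\,\tilde f(\cos2\pi\theta)=\sum_{j=1}^pt_j\sin2\pi j\theta,\qquad |t_j|\le C\delta^{1-2p}.$$

We have $T(\theta_m)=1$ for $m\in I$, and $T(\theta_m)=0$ otherwise. Hence $\sum_jt_jS_j(r)=2\sum_{m\in I}\varsigma_ma_m$, and (3.4) follows from (3.5). ∎

It remains to see how small $\delta(r)$ can be made.

**Lemma 3.4.** Let $n=p-1$ and $\zeta>0$. There is $c=c(M,\zeta)>0$ such that:

(a) $\delta(r)\ge c\,r^{-1/n-\zeta}$ for all $r\ge1/(4z_p)$;

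(b) for every $Q>1$ there is $r\in[cQ^{1-n\zeta},Q]$ with $\delta(r)\le Q^{-1/n}$.

*Proof.* Put $\xi_m=z_m/z_p$ for $m\le n$. The numbers $1,\xi_1,\dots,\xi_n$ are real, algebraic and linearly independent over $\mathbb Q$. For such numbers Schmidt's theorem [13] states that

$$\max_m\langle q\xi_m\rangle\ge c\,q^{-1/n-\zeta}\qquad\text{for all integers }q\ge1. \tag{3.6}$$

For (a), choose a nearest integer $q\ge1$ to $2rz_p$. Then $q\le4rz_p$, and

$$\langle q\xi_m\rangle\le\langle2rz_m\rangle+\xi_m|q-2rz_p|\le4\delta(r).$$

Now apply (3.6).

For (b), Dirichlet's theorem gives an integer $1\le q\le Q$ with $\max_m\langle q\xi_m\rangle\le Q^{-1/n}$. By (3.6), $q\ge cQ^{1/(1+n\zeta)}\ge cQ^{1-n\zeta}$. Take $r=q/(2z_p)$. ∎

### 3.3. A growing number of nodes

All constants in this subsection are absolute. For large $M$ the central nodes are almost equally spaced, so $\sigma$ can be tuned to make their spacing divide the period. A cubic deviation from equal spacing limits the gain.

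Put $\nu=M+\frac12$ and $h=\pi/\sqrt\nu$. Let $\mathcal G=h\mathbb Z$ for odd $M$, and $\mathcal G=h(\mathbb Z+\frac12)$ for even $M$. The next estimates are of classical type [16], and we derive the form that we need.

**Lemma 3.5.** For large $M$ there is an injection $z\mapsto y$ from the nodes with $|z|\le\nu^{1/6}$ into $\mathcal G$. Its image contains all grid points with $|y|\le\frac12\nu^{1/6}$, and

$$y=z-\frac{z^3}{24\nu}+O\Big(\frac{z^2}{\nu^{3/2}}\Big),\qquad w(z)=\beta_M\,h\,g(y)\Big(1+O\Big(\frac{1+y^4}\nu\Big)\Big), \tag{3.7}$$

where $0<\beta_M\le C$.

*Proof.* The function $u=e^{-z^2/4}H_M$ solves $u''+Wu=0$ with $W=\nu-z^2/4$. On $|z|\le\nu^{1/6}$, write $u'=A\cos\vartheta$ and $\sqrt Wu=A\sin\vartheta$ with $A>0$. Then

$$\vartheta'=\sqrt W+\frac{W'}{4W}\sin2\vartheta>0,\qquad \frac{A'}A=\frac{W'}{2W}\sin^2\vartheta.$$

Set $y(z)=(\vartheta(z)-\vartheta(0))/\sqrt\nu$. By the parity of $u$, a point $z$ is a node exactly when $y(z)\in\mathcal G$. We have

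$$\sqrt W=\sqrt\nu-\frac{z^2}{8\sqrt\nu}+O(z^4\nu^{-3/2}),\qquad \frac{W'}W=O(|z|/\nu).$$

Integrating, and using $|z|^3\le\sqrt\nu$, gives the formula for $y$ and the claim about the image. It also gives $A(z)^2=A(0)^2(1+O(z^2/\nu))$.

At a node, (2.2) reads $w(z)=M!\,e^{-z^2/2}/A(z)^2$. Since $y^2-z^2=O((1+y^4)/\nu)$, the formula for $w$ follows. The weights with $|y|\le1$ sum to at most 1, so $\beta_M\le C$. ∎

**Proposition 3.6.** There are absolute constants $c,C>0$ such that, for $2\le M<\infty$:

(a) if $r\ge1$ and $1/(rh)$ is an integer, then $N_M(r)\le C(e^{-2\pi^2r^2}+1/M)$;

(b) if $0<r\le c\sqrt M$, then $N_M(r)\ge c/M$.

*Proof.* (a) Since $N_M\le1$, we may assume that $M$ is large. Let $\eta$ be odd, 1-periodic and 1-Lipschitz, and put $f(z)=z\eta(rz)/r$. Then $|f(z)|\le z^2$, and $|f'(z)|\le2|z|$ almost everywhere.

The nodes with $|z|>\nu^{1/6}$ contribute at most $\mathbb EZ_M^8/\nu=105/\nu$ to $|\mathbb Ef(Z_M)|$. At the other nodes, (3.7) gives

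$$w(z)f(z)=\beta_Mh\,g(y)\big(f(y)+O((1+y^6)/\nu)\big).$$

Summing, and adding the Gaussian tail of the grid, we obtain

$$\mathbb Ef(Z_M)=\frac{\beta_Mh}r\sum_{y\in\mathcal G}y\,g(y)\,\eta(ry)+O(1/\nu).$$

The grid is a union of $1/(rh)$ cosets of $r^{-1}\mathbb Z$. On each coset $\eta(ry)$ is a constant of absolute value at most $\frac14$. By Poisson summation, the sum of $y\,g(y)$ over a coset has absolute value at most

$$r\sum_{j\in\mathbb Z}2\pi|j|r\,e^{-2\pi^2j^2r^2}\le Cr^2e^{-2\pi^2r^2}.$$

Adding the cosets proves (a).

(b) Suppose no such $c$ exists. Then there is a sequence of pairs $(M,r)$ with

$$r/\sqrt M\to0,\qquad MN_M(r)\to0.$$

By (3.2), $M\to\infty$ along this sequence. Consider the planar lattice

$$\Big\{\Big(2\pi rj-4\sqrt\nu\,k,\ \frac k{6\sqrt\nu}\Big):\ j,k\in\mathbb Z\Big\}.$$

Its covolume $\pi r/(3\sqrt\nu)$ tends to zero. By Minkowski's theorem, so does the length of a shortest nonzero vector. Pass to a subsequence on which the direction of that vector converges to a unit vector $(u,v)$.

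Fix $s\in\mathbb R$. Taking multiples of the shortest vector, we find lattice points $(u_M,v_M)\to s(u,v)$. With constants that may depend on $s$, their indices satisfy

$$k=O(\sqrt\nu),\qquad \omega:=2\pi rj=u_M+4\sqrt\nu\,k=O(M).$$

For $y\in\mathcal G$ we have $4\sqrt\nu\,ky\in2\pi\mathbb Z$. So (3.7) gives, at every node with $|z|\le\nu^{1/6}$,

$$\omega z\equiv u_Mz+v_Mz^3+O(z^2/\sqrt\nu)\pmod{2\pi}.$$

By the method of moments, $Z_M\to Z_\infty$ in distribution. The second moments are bounded, so

$$\mathbb E[Z_M\sin\omega Z_M]\to\mathbb E\big[Z_\infty\sin(s\Pi(Z_\infty))\big],\qquad \Pi(z)=uz+vz^3.$$

By (3.1), the left side has absolute value at most $|\omega|N_M(r)$, which tends to zero. The corresponding cosine expectation vanishes by symmetry.

Since $s$ was arbitrary, the finite signed measure $B\mapsto\mathbb E[Z_\infty1_{\Pi(Z_\infty)\in B}]$ has zero Fourier transform, and so it is zero. However, for large $b$ the set $\{\Pi>b\}$ is a half-line on which $z$ has constant sign. The measure of $(b,\infty)$ is therefore nonzero, a contradiction. ∎

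## 4. Convergence analysis

We first show that the smoothing bias and the surviving noise can both come close to their maximum along an entire line of curvature $\tau$. With $U$ and $\Gamma$ as in (1.1), put

$$\Psi_M(r)=b_Mr+\Gamma N_M(r),\qquad\Phi_M(\Gamma)=\inf_{r>0}\Psi_M(r).$$

Recall that $c_d=(d-1)(d-2)/d^2$. It is at least $3/8$ for $d\ge4$ and tends to 1.

**Theorem 4.1 (Radius of convergence).** Let $d\ge4$, $2\le M\le\infty$ and $0<\lambda\le1/L$. For every $\sigma>0$,

$$c_d\,U\,\Psi_M(\alpha\sigma)\le R_M(\sigma)\le U\,\Psi_M(\alpha\sigma).$$

Moreover, there are $\phi$ and $\epsilon\in C^\infty$ satisfying Assumptions 2.1 and 2.2 for which (2.3) has an attracting fixed point at distance at least $c_dU\Psi_M(\alpha\sigma)$ from $x^*$. Its basin contains a neighborhood of $x^*$. The noise may depend on $M$ and $\sigma$.

*Proof.* Let $r=\alpha\sigma$.

*Upper bound.* Assumption 2.1 gives

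$$\Big|\phi(x+ye_i)-\phi(x)-y\,\partial_i\phi(x)-\frac{L+\tau}4y^2\Big|\le\frac{L-\tau}4y^2.$$

Put $y=\sigma Z_M$, multiply by $Z_M/\sigma$ and take expectations. Adding the contribution of the noise, we get

$$\|\nabla^M_\sigma[F](x)-\nabla\phi(x)\|\le\sqrt d\,\big((L-\tau)b_M\sigma+\gamma N_M(r)\big)=\tau U\Psi_M(r).$$

The map $x\mapsto x-\lambda\nabla\phi(x)$ is $(1-\lambda\tau)$-Lipschitz. Hence

$$\|x_{t+1}-x^*\|\le(1-\lambda\tau)\|x_t-x^*\|+\lambda\tau U\Psi_M(r),$$

which proves the upper bound.

*The objective.* Let $\bar x$ be the mean of the coordinates of $x$, and take

$$\phi(x)=\frac\tau2\|x\|^2+\frac{L-\tau}2\sum_{i=1}^d\max(x_i-\bar x,0)^2. \tag{4.1}$$

The map $x\mapsto x-\bar x\mathbf1$ is an orthogonal projection, so Assumption 2.1 holds with $x^*=0$. At $x=s\mathbf1+ye_i$, the sum in (4.1) equals $(d-1)^2y^2/d^2$ for $y\ge0$, and $(d-1)y^2/d^2$ for $y\le0$. Therefore

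$$\nabla^M_\sigma[\phi](s\mathbf1)=\big(\tau s+c_d(L-\tau)b_M\sigma\big)\mathbf1. \tag{4.2}$$

*The noise.* Let $\eta$ be odd, 1-periodic and 1-Lipschitz. Consider the pseudometric

$$D(x,x')=\min_{s\in\mathbb R}\sum_{i=1}^d\langle x_i-x_i'-s\rangle.$$

Since $d\ge4$, the triangle inequality gives

$$D(ye_i,y'e_j)\ge\langle y\rangle+\langle y'\rangle\quad(i\ne j),\qquad D(ye_i,y'e_i)\ge\langle y-y'\rangle.$$

Both right sides are at least $|\eta(y)-\eta(y')|$. Thus the McShane extension [7]

$$E_0(x)=\inf_{i,y}\{\eta(y)+D(x,ye_i)\}$$

satisfies $E_0(s\mathbf1+ye_i)=\eta(y)$. It is 1-periodic and 1-Lipschitz in each coordinate. It is also invariant under permutations of the coordinates and under translation along $\mathbf1$.

Take the odd part of $E_0$ and convolve it with a narrow radial mollifier. The resulting function $E$ is smooth and odd, with the same invariances and Lipschitz bounds. It satisfies $E(s\mathbf1+ye_i)=\tilde\eta(y)$, where $\tilde\eta$ is odd and as close to $\eta$ as we wish in the uniform norm. Since $c_d<1$, we can arrange that

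$$\mu:=r^{-1}\mathbb E[Z_M\tilde\eta(rZ_M)]\ge c_dN_M(r).$$

Set $\epsilon(x)=(\gamma/\alpha)E(\alpha x)$. Assumption 2.2 holds, and (4.2) gives

$$\nabla_\sigma^M[F](s\mathbf1)=\tau(s-s_\infty)\mathbf1,\qquad s_\infty=-\frac{c_d(L-\tau)b_M\sigma+\gamma\mu}\tau.$$

The iterates started at $x^*=0$ therefore converge to $s_\infty\mathbf1$, whose norm is at least $c_dU\Psi_M(r)$.

*Stability.* The field $\nabla^M_\sigma[F]$ is continuously differentiable. Its Jacobian at $s_\infty\mathbf1$ commutes with permutations. It has eigenvalue $\tau$ on $\mathbf1$ and acts as a scalar on $\mathbf1^\perp$. Its diagonal entries are

$$\frac1\sigma\mathbb E\big[Z_M\,\partial_iF(s_\infty\mathbf1+\sigma Z_Me_i)\big]=\tau+(L-\tau)\frac{d-1}{2d},$$

where the noise contributes nothing because $\tilde\eta'$ is even. Taking the trace shows that the scalar is $(L+\tau)/2$.

Both eigenvalues lie in $(0,1/\lambda)$, so the fixed point is attracting. Its basin is open and contains $x^*$. ∎

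### 4.1. The optimal smoothing radius

By Theorem 4.1, for $d\ge4$,

$$c_d\,U\,\Phi_M(\Gamma)\le\inf_{\sigma>0}R_M(\sigma)\le U\,\Phi_M(\Gamma).$$

Our main result describes $\Phi_M$.

**Theorem 4.2 (Dependence on the noise strength).**

(a) If $M\in\{2,3\}$ and $\Gamma\ge1/8$, then $\Phi_M(\Gamma)=1/8$.

(b) For fixed $4\le M<\infty$ and $p=\lfloor M/2\rfloor$,

$$\lim_{\Gamma\to\infty}\frac{\log\Phi_M(\Gamma)}{\log\Gamma}=\frac{p-1}{2p-1}.$$

(c) There are absolute constants $c,C,\Gamma_0>0$ such that $\Phi_M(\Gamma)\ge c\min\{\sqrt M,\Gamma/M\}$ for all $\Gamma\ge\Gamma_0$ and $2\le M<\infty$. If also $M\ge\Gamma^{2/3}$, then

$$c\Big(\sqrt{\log\Gamma}+\frac\Gamma M\Big)\le\Phi_M(\Gamma)\le C\Big(\sqrt{\log\Gamma}+\frac\Gamma M\Big).$$

(d) As $\Gamma\to\infty$, we have $\Phi_\infty(\Gamma)=(1+o(1))\sqrt{\log\Gamma}/(2\pi^{3/2})$.

*Proof.* (a) Both rules are central differences, with half-width $v=rz_1$ wavelengths. The triangle wave is extremal up to sign, so

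$$\Psi_M(r)=\frac v4+\Gamma\,\frac{\operatorname{dist}(v,\frac12\mathbb Z)}v.$$

This equals $1/8$ at $v=1/2$ and exceeds $1/8$ for larger $v$. For $v\le1/4$ it is at least $\Gamma$. For $1/4\le v\le1/2$ it is at least $v/4+2\Gamma(\frac12-v)\ge1/8$.

(b) Put $n=p-1$ and fix $\zeta>0$. If $r\le1/(4z_p)$, then $\Psi_M(r)\ge\Gamma$ by (3.2). Otherwise, (3.3) and Lemma 3.4(a) give

$$\Psi_M(r)\ge c\big(r+\Gamma r^{-1-1/n-\zeta}\big)\ge c\,\Gamma^{1/(2+1/n+\zeta)}.$$

For the upper bound, let $Q=\Gamma^{n/(2n+1)}$, so that $\Gamma Q^{-1/n}=Q^2$. With $r$ from Lemma 3.4(b), the bound (3.3) gives

$$\Psi_M(r)\le Q+Q^2/r\le CQ^{1+n\zeta}.$$

Let $\Gamma\to\infty$ and then $\zeta\to0$.

(c) If $r>c\sqrt M$, use $\Psi_M(r)\ge r/4$. Otherwise use Proposition 3.6(b). This proves the first bound.

Now let $M\ge\Gamma^{2/3}$, so that the minimum in that bound equals $\Gamma/M$. Put $\omega=2\pi r$. If $\omega^2>\log\Gamma$, then $\Psi_M(r)\ge\sqrt{\log\Gamma}/(8\pi)$. If $\omega^2\le\log\Gamma$, Taylor's formula and the moment properties of $Z_M$ give

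$$\Big|\frac{S_1(r)}\omega-e^{-\omega^2/2}\Big|\le\frac{2\omega^{2M-2}(2M-1)!!}{(2M-1)!}=\frac{2(\omega^2/2)^{M-1}}{(M-1)!}\le\frac1{2\sqrt\Gamma}$$

for large $\Gamma$. In this case (3.1) gives $\Psi_M(r)\ge\sqrt\Gamma/2$. So $\Phi_M(\Gamma)\ge c\sqrt{\log\Gamma}$ as well, which completes the lower bound.

For the upper bound, let $r_0=\sqrt{\log\Gamma}$ and $J=\lfloor1/(r_0h)\rfloor$. For large $\Gamma$ we have $J\ge1$. Then $r=1/(Jh)$ lies in $[r_0,2r_0]$, and Proposition 3.6(a) gives the claim.

(d) Let $r_0=\sqrt{\log\Gamma}/(\pi\sqrt2)$. By Proposition 3.1, $\Psi_\infty(r_0)\le b_\infty r_0+3$ for large $\Gamma$.

Fix $\zeta\in(0,1)$. If $r\le(1-\zeta)r_0$, then $\Psi_\infty(r)\ge\Gamma^{1-(1-\zeta)^2}\ge\Gamma^\zeta$. Otherwise $\Psi_\infty(r)\ge(1-\zeta)b_\infty r_0$. Finally, $b_\infty r_0=\sqrt{\log\Gamma}/(2\pi^{3/2})$. ∎

Part (d) confirms that, for fixed $\kappa$, the smoothing radius recommended in [17] has the right leading term when the integrals are exact.

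Part (b) shows that the constant in the quadrature term of [17] cannot be independent of $\gamma$. If it were, their choice of $\sigma$ would give a radius polylogarithmic in $\Gamma$ for each fixed $M$. That term comes from the classical GH remainder. The remainder involves a derivative of order $2M$, which Assumptions 2.1 and 2.2 do not control.

Part (c) gives the cost of a remedy. Among choices with $M/\log\Gamma\to\infty$, the radius $O(U\sqrt{\log\Gamma})$ is attainable exactly when $M$ is at least of order $\Gamma/\sqrt{\log\Gamma}$.

### 4.2. One analytic noise for all smoothing radii

The noise in Theorem 4.1 is chosen after $\sigma$, and its higher derivatives may be large. A power law persists without either freedom.

**Theorem 4.3 (A sum of sines).** Let $d\ge4$, $4\le M<\infty$, $p=\lfloor M/2\rfloor$ and $\Gamma\ge1$. Let $\phi$ be given by (4.1), and let

$$\epsilon(x)=\frac\gamma{2\pi p\alpha}\sum_{i=1}^d\sum_{j=1}^p\frac{\sin(2\pi j\alpha x_i)}j,$$

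which satisfies Assumption 2.2. For each $\zeta>0$ there is $c=c(M,\zeta)>0$ such that, for every $\sigma>0$, the iteration (2.3) has a fixed point $x$ with

$$\|x-x^*\|\ge c\,U\,\Gamma^{\frac{p-1}{4p-3}-\zeta}-\frac{\sqrt d}\alpha.$$

*Proof.* Let $r=\alpha\sigma$. By (4.2), every component of $\nabla^M_\sigma[F](s\mathbf1)$ equals

$$V(s)=\tau s+c_d(L-\tau)b_M\sigma+\gamma\mu(\alpha s),\qquad \mu(y)=\frac1{2\pi pr}\sum_{j=1}^p\frac{S_j(r)}j\cos2\pi jy.$$

Since $\mu$ has mean zero, its maximum satisfies

$$\mu^*\ge\frac12\int_0^1|\mu|\ge\frac cr\max_{j\le p}|S_j(r)|.$$

Put $s_0=-(c_d(L-\tau)b_M\sigma+\gamma\mu^*)/\tau$. Then $V(s_0)\le0$. Also $V\ge0$ at any point of $[s_0,s_0+1/\alpha]$ where $\mu(\alpha s)=\mu^*$. So $V$ has a zero in this interval. The corresponding fixed point has norm at least

$$U(c_db_Mr+\Gamma\mu^*)-\sqrt d/\alpha.$$

If $r\le1/(4z_p)$, then $z\sin(2\pi rz)\ge4rz^2$ at every node. Hence $S_1(r)\ge4r$ and $\mu^*\ge c$, which suffices.

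Otherwise, (3.4) and Lemma 3.4(a) give $\mu^*\ge cr^{-a}$ for any fixed $a>1+\frac{2p-1}{p-1}$. Now use $r+\Gamma r^{-a}\ge\Gamma^{1/(1+a)}$, with $a$ close to its lower limit. ∎

**Remark 4.4 (Bandlimited noise).** The second wave-like model of [17] allows continuous, integrable cross sections whose Fourier transforms vanish on $(-\alpha_0,\alpha_0)$ and are bounded by $\gamma$. Over that class the worst-case radius is infinite for every finite $M\ge2$ and every $\sigma,\gamma>0$.

Indeed, $S(\xi)=\mathbb E[Z_M\sin(2\pi\xi\sigma Z_M)]$ is a nonzero trigonometric sum, so $\int_{\alpha_0}^\infty|S|=\infty$. Choose $\beta\in C_c^\infty((\alpha_0,\infty))$ with $|\beta|\le\gamma$ such that $\mu=\frac2\sigma\int\beta S$ is as large as desired. Put

$$\eta(y)=2\int\beta(\xi)\sin(2\pi\xi y)\,d\xi,\qquad F(x)=\frac\tau2\|x\|^2+\eta\Big(\sum_i(x_i+\mu/\tau)\Big).$$

Every cross section of the noise is a translate of $\eta$ and belongs to the class. The point $-(\mu/\tau)\mathbf1$ is a fixed point of (2.3).

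## 5. A worked example

For $M=4$ the positive nodes and their weights are

$$z_{1,2}=\sqrt{3\mp\sqrt6}\approx0.7420,\ 2.3344,\qquad w(z_{1,2})=\frac{3\pm\sqrt6}{12}.$$

Take $\sigma$ equal to one wavelength, and let the noise be a single sine of that wavelength. The exact DGS gradient multiplies its slope by $e^{-2\pi^2}\approx2.7\times10^{-9}$. The four-node rule multiplies it by $S_1(1)/(2\pi)\approx-0.078$.

To suppress every noise of this period, both $rz_1$ and $rz_2$ must be close to $\frac12\mathbb Z$. This calls for a rational approximation of $z_2/z_1=\sqrt2+\sqrt3\approx3.1463$. The fraction $22/7$ gives $r=11/z_2\approx4.71$. Then $\delta(r)\approx0.0038$, and $N_4(r)<10^{-3}$ by (3.3).

Better fractions need larger radii, which increase the smoothing bias. By Lemma 3.4, the surviving noise decays no faster than $r^{-2-o(1)}$. Balancing $r$ against $\Gamma r^{-2}$ gives the exponent $1/3$ of Theorem 4.2(b).

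## 6. Conclusion

For $d\ge4$, fixed directions and a fixed smoothing radius, we determined the worst-case radius of DGS descent under periodic noise up to the factor $c_d$. With exact integrals, the order found in [17] is optimal for this method when $\kappa\ge2$ and the noise is strong. With a fixed GH rule of four or more nodes, the radius grows as a power of the noise strength, and the arithmetic of the nodes sets the exponent. When the period is known exactly and the noise is strong, a tuned central difference has a better guarantee than either.

Several questions remain open. If $M\to\infty$ with $M<\Gamma^{2/3}$, Theorem 4.2(c) and the upper bound in (3.3) give $c\sqrt M\le\Phi_M(\Gamma)\le\sqrt{\Gamma/2}$, but we have not found the true order. The constants taken from Schmidt's theorem are ineffective, so we cannot say how large $\Gamma$ must be before the exponents in Theorem 4.2(b) are seen. Finally, the lower bounds do not cover schemes that change the directions or the radius between iterations, which may average out the quadrature error.
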